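# Feasibility of Nonhomogeneous Polyhedra with Real Number Data in $O(n^{2.31}\log(n\bar\chi^*))$ Expected Operations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vavasis and Ye bounded the cost of finding a point of a homogeneous polyhedron in terms of the Stewart–Todd condition number $\bar\chi(A)$. We treat the system $Ax=b$, $x\ge0$, for any real $m\times n$ matrix $A$ of rank $m$ and any real $b$. A randomized interior point method returns a relative interior point or a Farkas certificate. Its answer is always correct, and its expected number of exact arithmetic operations is $O(n^{2.31}\log(n\bar\chi^*(A)))$, where $\bar\chi^*$ is the infimum of $\bar\chi$ over column scalings. The exponent uses the 2026 bounds for rectangular matrix multiplication. Under those bounds the previously published method has exponent $3.25$ when $m$ is proportional to $n$, and the homogeneous problem has exponent $2.25$. With the older multiplication bounds our exponent is $2.41$.

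**Key words:** polyhedron, interior point algorithms, condition-based complexity, dynamic matrix inverse.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, with $n\ge2$. Let $b\in\mathbb R^m$, and put

$$\mathcal K=\{x:\ Ax=b,\ x\ge0\}.$$

We study the following problem.

> **(K)** Find $y$ with $A^Ty\ge0$ and $b^Ty<0$, or find $x\in\mathcal K$ and $y$ with $A^Ty\ge0$, $b^Ty=0$ and $x+A^Ty>0$.

The first answer proves that $\mathcal K$ is empty. The second proves that $x$ has the largest possible support, so that it lies in the relative interior of $\mathcal K$. We count exact arithmetic operations, comparisons, square roots and uniform random draws at unit cost. Unmarked norms are Euclidean, $e$ is the all-ones vector, and $e_i$ is a unit vector.

With $D$ ranging over positive diagonal matrices, the condition numbers of interest are

$$\bar\chi(A)=\sup_D\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi^*(A)=\inf_D\bar\chi(AD).$$

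For a subspace $U$, write $\mathcal P(U)=\{u\in U: u\ge0,\ e^Tu=1\}$. Each coordinate is positive somewhere on exactly one of $\mathcal P(U)$ and $\mathcal P(U^\perp)$. Ye's condition number is

$$\sigma(U)=\min_i\ \max\{u_i:\ u\in\mathcal P(U)\cup\mathcal P(U^\perp)\}.$$

Vavasis and Ye [19] bounded $1/\sigma(\ker A)$ in terms of $\bar\chi(A)$, and so solved the case $b=0$ in $O(\sqrt n\log(n\bar\chi))$ iterations. They observed that appending $b$ as a column can destroy this bound.

For general $b$, their layered method [20] takes $O(n^{3.5}\log(n\bar\chi))$ iterations, and Ye [21] lowered the exponent to $2.5$. Dadush, Huiberts, Natura and Végh [8] showed how to replace $\bar\chi$ by $\bar\chi^*$. The best published operation count of this kind that we know is that of Dadush, Natura and Végh [9, Theorem 1.1]. They solve $O(m)$ linear programs approximately, at a total cost of $mn^{\omega+o(1)}\log(n\bar\chi)$, where $\omega$ is the matrix multiplication exponent. Strongly polynomial algorithms appeared in 2026, but with far larger exponents; the one in [14] has exponent $50$.

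Let $\omega(f,g,h)$ be the exponent for multiplying an $n^f\times n^g$ matrix by an $n^g\times n^h$ matrix. It is symmetric in its arguments. Let $\alpha=\sup\{h:\omega(1,1,h)=2\}$. For fixed $1/2\le\nu\le\mu\le1$, set

$$\gamma_0=\max\{\omega,\ 5/2-\alpha/2,\ 13/6\},$$

$$\gamma=\max\{\gamma_0,\ \ 1+\mu+\nu,\ \ 1+\omega(1,\mu,\nu)-\nu,\ \ 1+\omega(1,1,\mu)-\mu\}.\tag{1}$$

**Theorem 1** *A randomized algorithm solves (K) in $n^{\gamma+o(1)}\log(n\bar\chi^*(A))$ expected operations. Its output is always correct, and it needs no estimate of a condition number.*

Building on the bound $\omega\le9/4$ of [15], it was shown in [1, Theorem 1.2] (see also [18]) that

$$\omega(f,g,h)\le\frac{(fg+gh+hf)^2}{4fgh}.$$

This gives $\gamma_0\le2.25$. With $\mu=0.8066$ and $\nu=0.5033$, the last three terms of (1) are at most $2.3099$, $2.3098$ and $2.30995$. The expected cost is therefore

$$O(n^{2.31}\log(n\bar\chi^*(A))).$$

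The same three terms, each less one, were evaluated in [4] with older multiplication bounds. That evaluation gives $\gamma<2.41$.

The algorithm follows one path in the polytope of dual slacks and fixes a coordinate at its current positive value once it is small. This path reveals the order of magnitude of every variable of $\mathcal K$. After scaling by these magnitudes, appending $b$ gives a homogeneous system with large $\sigma$. The steps need no ratio test and only a rough estimate of the iterate, so a step never has to compute the whole iterate.

Several ingredients come from earlier work. Variable fixing is due to Tardos [17], and one potential is charged across many dimension reductions in [10, 12]. Lowering an objective level is the method of centers [16], and delayed reweighting goes back to Karmarkar [13]. Random sparse steps controlled by a smooth maximum appear in [7]. Section 3 adapts the two-level inverse of [4] and the sketch-based monitoring of [3].

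## 2 An interior-point algorithm for polytopes in Karmarkar's form

In this section and the next, $U\subseteq\mathbb R^n$ is a subspace containing $e$, $c\in\mathbb R^n$ is arbitrary, and $0<\tau\le1$ is a parameter. We minimize $c^Ts$ over $\mathcal S=\mathcal P(U)$. Let $p$ be the least even integer with $2^p\ge2^{30}n^3$, and put

$$\eta=\frac1{100},\qquad \xi=\frac{\eta}{100p},\qquad \epsilon=\frac{\tau^2}{200n^2}.$$

A *state* consists of a reference vector $w>0$, a level $\theta$, and a set $Z$ of coordinates with prescribed values. Let $\mathcal L$ be the affine space of all $s\in U$ with $e^Ts=1$ that take these values. Define

$$M_w(s)=\sum_i\Big(-\log w_i-\rho_i+\frac9{20}\rho_i^2\Big),\qquad \rho_i=\frac{s_i}{w_i}-1.$$

This is the quadratic model of the logarithmic barrier at $w$, with its curvature slightly reduced. The reduction is what makes every reweighting count as progress.

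The *current point* $s$ minimizes $M_w$ on $\{s\in\mathcal L:c^Ts\le\theta\}$. From now on $\rho$ refers to this point. Put

$$\Phi=M_w(s),\qquad \Psi=\sum_i\rho_i^p.$$

Let $W=\operatorname{diag}(w)$, let $\Pi$ be the orthogonal projection onto $W^{-1}(\mathcal L-s)$, and let $\beta=\|\Pi Wc\|$.

Initially $w=e/n$, $\theta=c^Te/n$ and $Z=\emptyset$, so that $s=e/n$. The algorithm stops when $\beta=0$. Until then, each step receives an estimate $\tilde\rho$ of $\rho$ and does one of two things.

* *Level step.* If $\|\tilde\rho\|_\infty\le\eta$, set $\theta=c^Ts-\xi\beta$.
* *Reweighting step.* Otherwise let $\pi_i=|\tilde\rho_i|^{p-1}$ when $|\tilde\rho_i|\ge\eta/2$, and $\pi_i=0$ for the other $i$. Draw $i$ with probability proportional to $\pi_i$. Replace $w_i$ by $w_i/(1+\delta)$, where $\delta=-\xi\operatorname{sign}\tilde\rho_i$. If now $w_i\le\epsilon$ and $i\notin Z$, *fix* $i$: add it to $Z$ and prescribe for it its value at the new current point.

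Fixing changes none of $s,\rho,\Phi$, but it may change $\beta$. We regard the situations before and after it as two states.

An estimate is *accurate* if $\|\tilde\rho-\rho\|_\infty\le\xi$. A run is *good* if all its estimates are accurate and all its states have $\|\rho\|_\infty\le2\eta$. In a good run a coordinate is fixed at a value between $0.97\epsilon$ and $1.02\epsilon$. Hence every state of a good run satisfies

$$s>0,\qquad w\ge(\epsilon/2)e,\qquad s_i\le2\epsilon\quad(i\in Z).\tag{2}$$

**Lemma 1** *Suppose $\|\rho\|_\infty\le2\eta$ and a step is taken with an accurate estimate. With primes denoting new values,*

1. $\|W^{-1}(s'-s)\|\le\xi$;
2. $\Phi'\ge\Phi+\xi^2/3$;
3. $\mathbb E\,\Psi'\le\big(1-\frac1{500n}\big)\Psi+2n\eta^p$.

PROOF. Put $r=W^{-1}s$ and $r'=W^{-1}s'$, both with the old $W$. In these coordinates the old model is $\frac9{20}\|r-\frac{19}9e\|^2$ plus a constant. Thus $r$ is the projection of $\frac{19}9e$ onto the scaled feasible set. That set is a halfspace of $W^{-1}\mathcal L$ with unit normal $\hat c=\Pi Wc/\beta$.

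*Level step.* We have $r=r^0-a\hat c$, where $a\ge0$ and $r^0$ is the minimizer on $W^{-1}\mathcal L$. Then $r'=r-\xi\hat c$, and $\Phi$ grows by $\frac9{20}((a+\xi)^2-a^2)\ge\xi^2/3$. Also $\Psi'\le n(\eta+2\xi)^p\le2n\eta^p$.

*Reweighting step, part 1.* For now allow any $|\delta|\le\xi$. The difference between the new and old models depends only on coordinate $i$. Its derivative at $r'_i$ is $\frac9{10}\delta\zeta$, where

$$\zeta=(2+\delta)r_i'-\tfrac{19}9.$$

By the optimality conditions, $r'$ is the projection of $\frac{19}9e-\delta\zeta e_i$ onto the same halfspace. This projection preserves the components along $W^{-1}\mathcal L$ that are orthogonal to $\hat c$. Along $\hat c$ it is monotone and 1-Lipschitz. With $\Pi_2=\hat c\hat c^T$ and $\Pi_1=\Pi-\Pi_2$, we get

$$r'-r=-\delta\zeta h^i,\qquad h^i=\Pi_1e_i+a_i\Pi_2e_i,\qquad 0\le a_i\le1.\tag{3}$$

Since $\|h^i\|\le1$ and $0.98\le r_i\le1.02$, we have $|\zeta|\le0.152+3\xi|\zeta|$. Hence $|\zeta|\le1/6$, which proves part 1. Moreover,

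$$\Delta^i:=\rho'-\rho=\delta\,(r_i'e_i-\zeta h^i),\qquad 0.97\le r_i'\le1.03,\qquad\|\Delta^i\|\le2\xi.\tag{4}$$

*Part 2.* The feasible set does not depend on $\delta$, and the minimizer is unique. The envelope theorem gives

$$\frac{d\Phi'}{d\delta}=-\frac{\rho_i'(1-9\rho_i')}{10(1+\delta)}.$$

By (4), for every $|\delta|\le\xi$ the number $\rho'_i$ has the sign of $\tilde\rho_i$ and satisfies $0.4\eta\le|\rho_i'|\le2.1\eta$. Moving $\delta$ from $0$ to $-\xi\operatorname{sign}\tilde\rho_i$ therefore gains at least $\eta\xi/40\ge\xi^2$.

*Part 3.* Put $g_l=\rho_l^{p-1}$ and $\bar\pi_l=\max(|\tilde\rho_l|,\eta/2)^{p-1}$. Since $\|\pi\|\ge\eta^{p-1}$, the choice of $p$ gives $\|\bar\pi\|\le1.01\|\pi\|$. The bounds $(1+6\xi/\eta)^p\le1.07$ and $(1-2\xi/\eta)^p\ge0.98$ have three consequences:

* $\|g\|\le1.1\|\pi\|$;
* if $\pi_i>0$, then $g_i$ has the sign of $\tilde\rho_i$, and $|g_i|\ge0.98\pi_i$;
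* $(|\rho_l|+2\xi)^{p-2}\le2.2\,\bar\pi_l/\eta$ for every $l$.

By Taylor's theorem, drawing $i$ changes $\Psi$ by at most

$$p\,g^T\Delta^i+\frac{1.1p^2}{\eta}\sum_l\bar\pi_l(\Delta^i_l)^2.\tag{5}$$

For the linear term, $|g^Th^i|\le|(\Pi_1g)_i|+|(\Pi_2g)_i|$. So (4) and Cauchy–Schwarz give

$$\sum_i\pi_i\,g^T\Delta^i\le-0.95\,\xi\|\pi\|^2+\frac{\xi}{6}\cdot2\|\pi\|\|g\|\le-0.55\,\xi\|\pi\|^2.$$

For the quadratic term, $(\Delta_l^i)^2\le\xi^2G_{li}$, where

$$G_{li}=3\Big(1.07\,I_{li}+\tfrac1{36}(\Pi_1)_{li}^2+\tfrac1{36}(\Pi_2)_{li}^2\Big).$$

The matrix $G$ is symmetric and nonnegative with row sums at most $4$. Hence $\bar\pi^TG\pi\le4.04\|\pi\|^2$.

Average (5), and use $p\xi=\eta/100$ and $\Psi\le2\eta\sqrt n\,\|g\|$. This yields

$$\mathbb E\,\Psi'-\Psi\le-\frac{p\xi\|\pi\|^2}{2\|\pi\|_1}\le-\frac{\eta\|\pi\|}{200\sqrt n}\le-\frac{\Psi}{500n}.\qquad∎$$

Next we describe what a good run computes. Let $z^*$ be the minimum of $c^Ts$ on $\mathcal S$. The *gap* of a vertex $v$ is $c^Tv-z^*$. Let $\Gamma_i$ be the least gap of a vertex with $v_i>0$.

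The *lifetime* of $i$ consists of all states up to and including the first one with $w_i<\tau/(16n)$. If there is no such state, it is the whole run. Let $u_i$ be the least value of $\beta$ during the lifetime of $i$.

**Theorem 2** *A good run has $O(np^2\log(1/\epsilon))$ steps. Suppose that the run has stopped and that every positive coordinate of every vertex of $\mathcal S$ is at least $\tau$. Then $\{v\in\mathcal S:v_Z=0\}$ is the optimal face, and*

$$u_i\le\Gamma_i\le4u_i/\epsilon\qquad\text{for all } i.\tag{6}$$

PROOF. Initially $\Phi\ge0$, and (2) gives $\Phi\le n\log(2/\epsilon)+n$ throughout. The step bound follows from Lemma 1.

Consider any state, and call a vertex $v$ *alive* if $v_Z=0$. Write $s$ as a convex combination of vertices. By (2), the vertices that are not alive have total weight at most

$$\frac1\tau\sum_{i\in Z}s_i\le\frac{\tau}{100n}.\tag{7}$$

We first show:

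$$\text{if } v\text{ is alive and its gap is at most }\beta,\text{ then } w\ge v/(16n).\tag{8}$$

In the convex combination, replace every alive vertex by $v$. The resulting point $z$ has $z_Z=s_Z$, so $z\in\mathcal L$. It also satisfies $z\ge v/2$ and $c^Tz\le c^Ts+\beta$.

Let $x=-\nabla M_w(s)$, so that $x_i=(1-0.9\rho_i)/w_i\ge1/(2w_i)$. By optimality, $x-tc$ is orthogonal to $\mathcal L-s$ for some $t\ge0$. Then $t\beta=\|\Pi Wx\|\le2\sqrt n$, and

$$x^Tz=x^Ts+t\,c^T(z-s)\le2n+2\sqrt n\le4n.$$

Hence $z_i\le8nw_i$, which proves (8).

A coordinate is fixed only in a state where $w_i\le\epsilon<\tau/(16n)$. By (8), a vertex therefore stays alive as long as its gap is at most $\beta$. In particular, every optimal vertex $v^*$ stays alive to the end. For any alive vertex $v$, the vector $v-v^*$ is parallel to $\mathcal L$, so

$$c^Tv-z^*\le\beta\|W^{-1}(v-v^*)\|\le4\beta/\epsilon.\tag{9}$$

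At the end $\beta=0$, and the alive vertices are exactly the optimal ones.

Throughout the lifetime of $i$ we have $w_i\ge\tau/(32n)$, and so $s_i\ge\tau/(64n)$. By (7), some alive vertex has $v_i>0$. Applying (9) in each state of the lifetime gives $\Gamma_i\le4u_i/\epsilon$.

Finally, suppose a vertex with $v_i>0$ has gap less than $u_i$. It stays alive throughout the lifetime of $i$, and (8) gives $w_i\ge\tau/(16n)$ in all these states. The lifetime is then the whole run, so $u_i=0$. This is a contradiction. ∎

## 3 A bound on the cost of the algorithm

**Theorem 3** *For every $0<\tau\le1$, a good run can be carried to termination, and the numbers $u_i$ computed, in $n^{\gamma+o(1)}\log(1/\epsilon)$ expected operations.*

PROOF. Bases, orthonormal bases, inverses and projections cost $n^{\omega+o(1)}$ operations [5,  Chapter 16]. We use this here and in Section 4. The notation $\tilde O$ hides powers of $\log n$.

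*What a step needs.* Let $T=W\Pi W$. Border it with an index $0$ for the objective: $T_{i0}=T_{0i}=(Tc)_i$ and $T_{00}=c^TTc=\beta^2$. Likewise put $s_0=c^Ts$. Both reweighting and fixing of $i$ perform an update

$$T\leftarrow T-\phi\,(Te_i)(Te_i)^T.\tag{10}$$

For reweighting, $\phi=q/(1+qT_{ii})$, where $q$ is the change in $w_i^{-2}$. For fixing, $\phi=1/T_{ii}$, or $\phi=0$ if $T_{ii}=0$.

A level step moves $s$ along $Te_0$. By (3), a reweighting step moves it within the span of $Te_0$ and $Te_i$. For $h$ in that span,

$$M_w(s+h)=M_w(s)-t\,c^Th+\tfrac9{20}\|W^{-1}h\|^2,$$

where $t$ is the multiplier of the level constraint, initially $0$. In the norm $\|W^{-1}\cdot\|$, the Gram entries of the two spanning vectors are $T_{00},T_{0i},T_{ii}$.

A step thus solves a quadratic program with at most two variables and one inequality. Its coefficients and the new $t$ follow in $O(1)$ operations from these three entries and from $s_0,s_i,w_i,t,\theta$. Drawing $i$ and updating the $u_l$ take $\tilde O(n)$ operations.

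*Entries of $T$ and $s$.* Divide the steps into *epochs* of at most $k=\lceil n^\mu\rceil$ steps. At the start of an epoch we have the matrix $T^0$ and the point $s^0$ explicitly. Let $J$ consist of $0$ and the indices drawn so far in the epoch. We maintain

$$T=T^0C,\qquad s=s^0+T^0\lambda,$$

where $\lambda$ and all columns of $C-I$ are supported on $J$. Update (10) subtracts $\phi f(T^0f)^T$ from $C$, where $f=Ce_i$ is supported on $J$. We store

$$C=C^1-\sum_j\phi_jf_j(T^0f_j)^T,$$

with the nonzero rows of $C^1-I$ explicit and with $O(n^\nu)$ pending pairs $(\phi_j,f_j)$.

An entry of $T^0f_j$ or of $s$ costs $O(k)$. Hence a column of $C$, or an entry of $T$, costs $O(kn^\nu)$.

Every $\lceil n^\nu\rceil$ steps we absorb the pending terms into $C^1$, using two products of cost $n^{\omega(1,\mu,\nu)+o(1)}$. At the end of the epoch we do the same and then form $T^0C$, at cost $n^{\omega(1,1,\mu)+o(1)}$.

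*Accurate estimates.* We keep a vector $\tilde s$, equal to $s$ at the start of the epoch, and use $\tilde\rho=W^{-1}\tilde s-e$. Let $L=\lfloor\log_2k\rfloor+1$. For each $0\le\ell<L$, cut the epoch into consecutive *windows* of $2^\ell$ steps.

When a window ends, let $y$ be $W^{-1}$ times the change of $s$ over that window. *Mark* $i$ if it was reweighted in the window or if $|y_i|\ge\xi/(2L)$. Set $\tilde s_i=s_i$ for every marked $i$.

The time since $\tilde s_i$ was last set is a union of at most $2L$ windows, none of which marked $i$. During that time $w_i$ was constant and $s_i$ moved by at most $\xi w_i$. So correct marking gives accurate estimates.

*Finding the marks.* If $4^\ell\ge n$, compute $y$ directly in $O(nk)$ operations.

Otherwise we use the sketch of [6]. Suppose the run has been good so far. By Lemma 1, $y$ has norm at most $2^\ell\xi$ outside the at most $2^\ell$ reweighted coordinates.

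Assign the coordinates independently to $400L^24^\ell$ random buckets, with random signs. Estimate $y_i$ by the signed sum in its bucket, multiplied by its own sign. Coordinate $i$ shares its bucket with another reweighted coordinate with probability at most $1/400$. By Chebyshev's inequality, the other coordinates contribute more than $\xi/(8L)$ with probability at most $0.16$. The medians of $O(\log n)$ independent copies thus estimate all the $y_i$ within $\xi/(8L)$, except with probability at most $1/(16000n)$.

When these estimates are valid, only $O(L^24^\ell)$ of them have absolute value at least $3\xi/(8L)$. We evaluate those coordinates and the reweighted ones exactly, at cost $O(k)$ each. This gives precisely the marked set. If there are too many candidates, we report failure.

To obtain the bucket sums, store $HW^{-1}T^0$ for each signed bucket matrix $H$, omitting row $0$ of $T^0$. Building these matrices costs $\tilde O(n^2)$ per epoch. A reweighting changes one row of each, at total cost $\tilde O(n)$. Multiplying by the change in $\lambda$ costs $\tilde O(4^\ell k)$, and taking all medians costs $\tilde O(n)$.

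A window therefore costs $\tilde O(n+k\min(4^\ell,n))$. Over all levels, this is $\tilde O(k\sqrt n)$ per step. As $\nu\ge1/2$, a *block* of $1000n$ steps costs $n^{\gamma+o(1)}$ in all.

*Checking a block.* The iterates of an epoch can all be recovered from the vectors $\lambda$ by one product of an $n\times O(k)$ matrix with an $O(k)\times k$ matrix. Within the same cost, we can therefore check afterwards whether a block was good.

Put $\Psi_*=10^4n^2\eta^p$. Accept the block if it was good and either the algorithm has stopped or its last state has $\Psi\le\Psi_*$. Otherwise restore the starting state and repeat the block with fresh randomness. The first block starts with $\Psi=0$, so every block starts with $\Psi\le\Psi_*<(2\eta)^p$.

To bound the rejection probability, consider the ideal process in which all marks are correct. It is independent of the buckets and signs, and the actual process agrees with it until a sketch first errs. A block has at most $2000n$ windows. So a sketch errs on a good part of the ideal run with probability at most $1/8$.

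In the ideal process, let $Y_j$ be the value of $\Psi$ after step $j$, provided this step is taken and all earlier states have $\|\rho\|_\infty\le2\eta$. Otherwise let $Y_j=0$. Lemma 1 gives

$$\mathbb E\,Y_j\le\Big(1-\frac1{500n}\Big)^j\Psi_*+\frac{\Psi_*}{10}.$$

The first state with $\|\rho\|_\infty>2\eta$ has $Y_j>(2\eta)^p$. By Markov's inequality, such a state occurs with probability at most $1100n\Psi_*/(2\eta)^p<1/8$. Also, $Y_{1000n}>\Psi_*$ has probability at most $\exp(-2)+1/10<1/4$.

Each attempt is thus accepted with probability at least $1/2$. The accepted blocks form a good run, so by Theorem 2 there are $O(p^2\log(1/\epsilon))$ of them. ∎

## 4 Relation to the condition numbers

Let $\mathcal R$ be the range of $A^T$. A nonzero vector of a subspace is *elementary* if its support is minimal. Let $\kappa(A)$ be the largest absolute ratio of two nonzero entries of an elementary vector of $\ker A$.

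We use three known facts [8, 9, 11]. The elementary vectors of $\mathcal R$ give the same number $\kappa(A)$. We have $\kappa(A)\le\bar\chi(A)$. Every vector of a subspace is a sum of elementary vectors that *conform* to it, meaning that their nonzero entries have the same signs as its corresponding entries.

For a proper subset $Z$ of the indices, with complement $\bar Z$, let $\mathcal R_Z=\{s_{\bar Z}:s\in\mathcal R,\ s_Z=0\}$. Part 1 below is a version of the inequality of [19]. Part 2 is a shortcut through the rescaling of [8].

**Lemma 2**

1. *$\sigma(\mathcal R_Z)\ge1/(n\kappa(A))$.*
2. *In $n^{\omega+o(1)}$ operations one can find a positive diagonal $D$ with $\kappa(AD)\le\bar\chi^*(A)^3$.*

PROOF. 1. The orthogonal complement of $\mathcal R_Z$ is $\{x_{\bar Z}:Ax=0\}$. Each $i\in\bar Z$ is positive in a nonnegative vector of one of these two spaces. Lift that vector to $\mathcal R$ or $\ker A$, and take a conforming elementary vector that is positive at $i$. Restrict it to $\bar Z$ and normalize it. Its entry $i$ is then at least $1/(n\kappa(A))$.

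2. Bring $A$ to the form $[I,F]$ by row operations and a column permutation. Join a basic index $i$ to a nonbasic index $j$ when $F_{ij}\ne0$. In each component take a breadth-first tree with root $o$. Define $D$ by $D_o=1$ and by $D_i=|F_{ij}|D_j$ on tree edges.

The tree path from $o$ to an index $l\ne o$ has no chords. Hence, up to scaling, exactly one nonzero kernel vector $g$ vanishes at the nonbasic indices off the path and at the basic indices interior to it. This vector is elementary, and following the path gives $|g_l/g_o|=D_l/D_o$.

For any positive diagonal $E$, the vector $E^{-1}g$ is elementary for $AE$. So $D_l/E_l$ is within a factor $\kappa(AE)$ of $D_o/E_o$. Every elementary vector is supported in one component, and therefore $\kappa(AD)\le\kappa(AE)^3\le\bar\chi(AE)^3$. ∎

For homogeneous problems we use the following theorem of van den Brand [2]. Let $\min\{f^Tx:Mx=h,\ x\ge0\}$ be a feasible program in $n$ variables, with independent rows and with $\|x\|_1\le R$ on its feasible set. For $0<\delta\le1$, in $n^{\gamma_0+o(1)}\log(n/\delta)$ operations one can find $x\ge0$ whose objective exceeds the optimum by at most $\delta R\|f\|_\infty$, and such that

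$$\|Mx-h\|_1\le\delta\Big(R\sum_{i,j}|M_{ij}|+\|h\|_1\Big).$$

**Lemma 3** *Let $U\subseteq\mathbb R^n$ be a subspace, and let $0<\sigma\le\sigma(U)$ be given. In $n^{\gamma_0+o(1)}\log(2n/\sigma)$ operations one can find a nonnegative vector of $U$ with the largest possible support, whose positive entries differ by a factor of at most $4n/\sigma$.*

PROOF. Let $I$ be the required support, and let the rows of $Q$ be an orthonormal basis of $U^\perp$. Consider

$$\max\{e^Ty:\ Q(y+z)=0,\ \ 0\le y\le e,\ \ 0\le z\le(n/\sigma)e\}.$$

Its value is $|I|$. To attain it, add one point of $\mathcal P(U)$ with entry $i$ at least $\sigma$ for each $i\in I$, and divide by $\sigma$.

After adding slacks, the quoted theorem gives $y,z\ge0$ for which the objective error, the violations of the upper bounds, and the distance from $y+z$ to $U$ are all at most $\sigma/(8n)$.

For $i\notin I$, take the inner product of $y+z$ with a point of $\mathcal P(U^\perp)$ whose entry $i$ is at least $\sigma$. This shows $y_i\le1/(8n)$. The objective bound then forces $y_i\ge7/8$ for all $i\in I$, so $I$ is identified.

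Solve the program again in $\mathbb R^I$, for the subspace of vectors of $U$ supported on $I$. Project $y+z$ orthogonally onto that subspace. The entries of the result lie between $3/4$ and $3n/\sigma$. ∎

Now suppose that a number $\kappa\ge\kappa(A)$ is given, and choose $d$ with $Ad=b$. By Lemmas 2 and 3 we find nonnegative vectors $x^+\in\ker A$ and $s^+\in\mathcal R$ of largest support. Their supports $B$ and $N$ partition the indices. If $N=\emptyset$, then $y=0$ and $d$ plus a large multiple of $x^+$ solve (K).

Otherwise put $S=\operatorname{diag}(s_N^+)$, and run the algorithm of Section 2 in $\mathbb R^N$ with

$$U=S^{-1}\mathcal R_B,\qquad c=Sd_N,\qquad \tau=\frac1{4n^3\kappa^2}.$$

Here $e\in U$. A vertex of $\mathcal P(U)$ is an elementary vector of $\mathcal R$ multiplied by $S^{-1}$. Its positive entries differ by a factor of at most $\kappa\cdot4n^2\kappa$, so they are at least $\tau$. Theorem 2 therefore applies.

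Apply Lemma 3 to $\mathcal R_{B\cup Z}$, where $Z$ is the final fixed set. After normalization this gives $s^*=A^Ty^*\ge0$ such that $S^{-1}s_N^*$ is a relative interior point of the optimal face. In particular, $z^*=d^Ts^*=b^Ty^*$.

If $z^*<0$, then $y^*$ solves (K). If $z^*\ge0$, then $\mathcal K\neq\emptyset$ by Farkas' lemma. In that case define

$$\bar x_i=\frac{4(z^*+u_i)}{\epsilon\tau s_i^+}\quad(i\in N),\qquad I=\{i\in N:\bar x_i>0\},$$

$$U'=\{(q,q_0)\in\mathbb R^I\times\mathbb R:\ A_I\operatorname{diag}(\bar x_I)\,q-q_0b\in\operatorname{range}A_B\}.$$

The next result extends the inequality of [19] to arbitrary $b$.

**Theorem 4** *Assume $\kappa\ge\kappa(A)$ and $z^*\ge0$. Then the largest support of a point of $\mathcal K$ is $B\cup I$, the subspace $U'$ contains a positive vector, and*

$$\sigma(U')\ge\frac{\epsilon\tau}{4(n+1)}=(n\kappa)^{-O(1)}.$$

PROOF. For $i\in N$, let $\hat x_i=\max\{x_i:x\in\mathcal K\}$. Linear programming duality gives $\hat x_i=\min\{d^Ts:s\in\mathcal R,\ s\ge e_i\}$. Equivalently,

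$$s_i^+\hat x_i=\min\{c^Tv/v_i:\ v\in\mathcal P(U),\ v_i>0\}.$$

Since $c^Tv\ge0$ on $\mathcal P(U)$, this minimum is attained at a vertex, where $\tau\le v_i\le1$. It therefore lies between $z^*+\Gamma_i$ and $(z^*+\Gamma_i)/\tau$. By (6),

$$\frac{\epsilon\tau}4\,\bar x_i\le\hat x_i\le\bar x_i.$$

Together with $x^+$, this identifies the support.

Each $x\in\mathcal K$ gives a vector $(q,1)\in U'$ with $q_i=x_i/\bar x_i\in[0,1]$. For each $i\in I$, some such vector has $q_i\ge\epsilon\tau/4$. The entries of each such vector sum to at most $n+1$, and the remaining assertions follow. ∎

We can now finish.

PROOF OF THEOREM 1. First rescale the columns by Lemma 2. A solution $(x,y)$ for $AD$ gives the solution $(Dx,y)$ for $A$. We may thus assume $\kappa(A)\le\bar\chi^*(A)^3$.

Given $\kappa\ge\kappa(A)$, proceed as above. Only the case $z^*\ge0$ remains. By Theorem 4 and Lemma 3 we find a positive vector $(q,q_0)\in U'$. Put $x_i=\bar x_iq_i/q_0$ on $I$, and $x_i=0$ on $N\setminus I$. Solve $A_Bx_B=b-A_Ix_I$, and add a multiple of $x^+$ that makes $x_B$ positive.

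If $z^*>0$, then $I=N$, and $(x,0)$ solves (K). If $z^*=0$, the support of $s^*$ is $\{i\in N:\Gamma_i=0\}$, which equals $N\setminus I$ by (6). Then $(x,y^*)$ solves (K).

We have used Lemma 3 at most four times and Theorem 3 once. The expected cost is $n^{\gamma+o(1)}\log(n\kappa)$.

Since $\kappa(A)$ is unknown, try $\kappa=n,n^2,n^4,\ldots$. Abandon a trial if a vector that should be positive is not, if a linear system is inconsistent, or if the output fails the conditions in (K). The cost bounds hold even when $\kappa$ is too small, and every trial with $\kappa\ge\kappa(A)$ succeeds. Summing over the trials gives the stated bound. ∎

## 5 Remarks

Any method that makes $m$ passes over a dense matrix uses at least $m^2n$ operations. This exceeds $n^{2.31}$ once $m\ge n^{0.66}$. For much smaller $m$, the reduction of [9] combined with a solver such as [3] remains faster, because our bound takes no advantage of small $m$.

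Theorems 2 and 3 also find the exact optimal face of a linear program in Karmarkar's form, for any real objective, given a lower bound $\tau$ on the positive vertex coordinates.

Our bounds count exact arithmetic operations and say nothing about bit complexity. They also fall short of the homogeneous exponent $\gamma_0$. The remaining gap, from $2.25$ to $2.31$, comes from the cost per step in Section 3. We do not know whether it can be closed, or whether randomization can be avoided.
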